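\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\frec}{f_{\mathrm{rec}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{What Diffusion Models Still Remember:\\ Reconstructing the Training Set Inside the Generalization Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early stopping keeps a diffusion model from copying its training data during a window of training times that grows linearly with the training set size $n$. Is the training set then hidden from the users of the model? We prove that it need not be. We study a random features model trained by gradient flow on Gaussian data in dimension $d$, with $n$ polynomial in $d$. At every training time $d^{1+\varepsilon}\le\tau\le n/d^6$, the generated distribution approaches the data distribution in total variation, and no generated sample resembles a training point. Yet if the model is wide enough, a polynomial-time algorithm that sees \emph{only generated samples} recovers all but a vanishing fraction of the training set, up to signs and with vanishing relative error. We also find the information-theoretic threshold. Up to fixed powers of $d$, reconstruction is possible if and only if the width exceeds $n$ and the number of generated samples exceeds $n\,(n/\tau)^2$. Limited capacity therefore removes the training set from the output of the model, whereas early stopping only raises the cost of reading it by a polynomial factor.
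\end{abstract}

\section{Introduction}

Diffusion models (DMs) \cite{ho,song} generate data by reversing a noising process with the help of a learned score. The exact minimizer of their training loss returns the training examples, and deployed models sometimes do so too \cite{carlini}. It therefore matters, both for theory and for privacy, to know what a trained model retains of its data.

Bonnaire, Urfin, Biroli and M\'ezard \cite{bonnaire} distinguish two ways in which copying is avoided. Under \emph{architectural regularization}, the network is too small to fit the $n$ training points. Under \emph{dynamical regularization}, it is large enough, but training stops between the time $\tau_{\mathrm{gen}}$ at which samples become good and a time $\tau_{\mathrm{mem}}\propto n$. They recommend both limited capacity and early stopping as protections against memorization. Their criterion for memorization, as in most of the literature, compares one generated sample at a time with the training set. A user, however, can draw many samples and process them jointly. We show that for such a user the two protections are entirely different.

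\paragraph*{Contributions and theoretical picture.}
We follow the training set through both gradient flow and the nonlinear backward process, for a random features score of width $p$. In our time units, $\tau_{\mathrm{gen}}\approx d$ and $\tau_{\mathrm{mem}}\approx n$. Inside the window the model generalizes in total variation (Theorem~\ref{thm:gen}). Our main result is that almost the whole training set can nonetheless be computed in polynomial time from its samples (Theorem~\ref{thm:poly}). The algorithm has no access to weights, scores or random seeds, and has no candidate points to test. We then locate the threshold for reconstruction by arbitrary algorithms (Theorem~\ref{thm:threshold}). It lies at
\[
p\approx n,\qquad M\approx n\,\bigl(\tau_{\mathrm{mem}}/\tau\bigr)^2 ,
\]
where $M$ is the number of generated samples. The first condition is the boundary $n^\star(p)=p$ of the architectural phase in \cite{bonnaire}, and it does not depend on $\tau$. Table~\ref{tab} summarizes the picture.

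\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Width $p$ and number of generated samples $M$ & Reconstruction\\
\midrule
$p\le d^{-\varepsilon}n$ \ or \ $M\le d^{-\varepsilon}n^3/\tau^2$ & impossible, even weakly\\
$p\ge d^4n$ \ and \ $M\ge d^7n^3/\tau^2$ & possible\\
$p\ge d^5n^2$ \ and \ $M\ge d^8n^5/\tau^2$ & possible in polynomial time\\
\bottomrule
\end{tabular}
\caption{\textbf{Phases inside the generalization window.} In all three rows the model generalizes and does not copy. The powers of $d$ stay the same however large $\log n/\log d$ is.}
\label{tab}
\end{table}

\paragraph*{Related works.}
\begin{itemize}
\item The window was identified in \cite{bonnaire,favero}; the theory in \cite{bonnaire} builds on the model of \cite{george}. The spectral analysis was extended to polynomial sample sizes in \cite{urfin}. The closest analysis of generated samples is \cite{lazy}. For kernel scores with $n\asymp d$, it shows that the generated law is asymptotically Gaussian up to the onset of overfitting, because sample-specific parts of the score are invisible to a typical trajectory. At larger $n$, we compute the effect of those parts and invert it.
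\item A bias of generated samples towards the training data before overfitting was observed in \cite{biased}. The extraction attack of \cite{carlini} looks for outputs that are near-copies. To our knowledge, no earlier theorem recovers a training set from the samples of a DM that does not copy.
\item Reconstruction from noisy statistics goes back to \cite{dinur}. For supervised networks, training data have been reconstructed from weights \cite{haim,loo} and, by tensor decomposition, from gradients \cite{wang}.
\item We use several known ideas: Girsanov's theorem for score errors \cite{chen}, the partial-transpose certificate for random tensors \cite{gema,hsss}, spectral constraints on flattenings for robust decomposition \cite{mss,ss}, and sequential sampling of matrix products \cite{ferris}.
\end{itemize}

\paragraph*{Setting: score learning and sampling.}
The training points $x^1,\dots,x^n$ are iid with law $\gamma=\mathcal N(0,I_d)$. At noise level $t>0$, let $\Delta_t=1-e^{-2t}$ and $y^\nu=e^{-t}x^\nu+\sqrt{\Delta_t}\,\xi$ with $\xi\sim\gamma$. A score $s_A$ is trained for a time $\tau$ by
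\begin{equation}\label{eq:flow}
\dot A=-\frac{d}{2\Delta_t}\nabla\mathcal L_t(A),\qquad A(0)=0,\qquad
\mathcal L_t(A)=\frac1{dn}\sum_{\nu=1}^n\E_\xi\bigl\|\sqrt{\Delta_t}\,s_A(y^\nu)+\xi\bigr\|^2 .
\end{equation}
Our $\tau$ is $2\Delta_t d$ times the training time of \cite{bonnaire}. Fix $0=t_0<t_1<\dots<t_J$, and train one network at each of $t_1,\dots,t_J$. For $t\in(t_{j-1},t_j]$ put $\bar t=t_j$, and let $s_t$ be the network trained at level $\bar t$. The sampler solves
\begin{equation}\label{eq:sampler}
\dd X_r=\bigl[X_r+2s_{t_J-r}(X_r)\bigr]\dd r+\sqrt2\,\dd\mathsf B'_r,\qquad X_0\sim\gamma,
\end{equation}
where $\mathsf B'$ is a Brownian motion, and outputs $X_{t_J}$. We call the law of this output $Q_\tau$.

\section{Generalization and reconstruction during training}

\paragraph*{Architecture.}
The score is a random features network with a trained linear branch:
\[
s_A(x)=A\varphi(x),\qquad \varphi(x)=\Bigl(\frac{x}{\sqrt d},\ \frac{\sigma(Wx)}{\sqrt p}\Bigr)\in\R^{d+p}.
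\]
The rows $w_1,\dots,w_p$ of $W$ are frozen, independent and uniform on the unit sphere. Apart from this normalization, the network differs from that of \cite{george,bonnaire} in that the linear part of the activation has its own weights.

\paragraph*{Assumptions.}
Write $\sigma_j=\E\,\sigma^{(j)}(g)$ with $g\sim\mathcal N(0,1)$. Fix $\varepsilon\in(0,1)$ and $C_0<\infty$, and let $d\to\infty$. Throughout, we assume:
\begin{itemize}
\item[(i)] $\sigma$ is smooth, with bounded derivatives of every order $j\ge1$. Moreover $\sigma_1=0$, and $(\sigma_j,\sigma_{j+1})\ne(0,0)$ for all $j\ge2$.
\item[(ii)] $n,p,M\le d^{C_0}$ and $d^{1+\varepsilon}\le\tau\le n/d^6$.
\end{itemize}
Assumption (i) holds for $\cos z$. It also holds for $\tanh z-z\,\E\tanh'(g)$: the Fourier transform of $\tanh'$ is positive, so $\sigma_j\neq0$ for all odd $j\ge3$. We set
\[
\eta=\sqrt{\tau d/n}\le d^{-5/2},
\]
and write ``whp'' for ``with probability tending to one''.

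\paragraph*{Evaluation metrics.}
A \emph{decoder} receives $M$ independent samples $\tilde x^1,\dots,\tilde x^M$ from $Q_\tau$ and returns $n$ nonzero vectors $v^1,\dots,v^n$. Its performance is
\[
\frec=\frac1n\sum_{\nu=1}^n\max_{l\le n}\cos(x^\nu,v^l),\qquad \cos(x,v)=\frac{|\langle x,v\rangle|}{\|x\|\,\|v\|}.
\]
If $\frec\to1$, all but $o(n)$ training points lie within $o(\sqrt d)$ of one of the vectors $\pm\sqrt d\,v^l/\|v^l\|$. The sign ambiguity cannot be removed in general: for odd $\sigma$, replacing $x^\nu$ by $-x^\nu$ leaves the trained model unchanged.

\begin{thm}[The model generalizes and does not copy]\label{thm:gen}
Whp, $\mathrm{TV}(Q_\tau,\gamma)\le d^\varepsilon\eta$, and $\cos(\tilde x^i,x^\nu)\le d^{-1/3}$ for all $i\le M$ and $\nu\le n$.
\end{thm}

\begin{thm}[Reconstruction in polynomial time]\label{thm:poly}
If $p\ge d^5n^2$ and $M\ge d^8n^5/\tau^2$, a decoder running in time polynomial in $d,n,M$ achieves $\frec\to1$ in probability. Besides the samples, it only needs to know $n$ and which $\sigma_j$ vanish.
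\end{thm}

\begin{thm}[Reconstruction threshold]\label{thm:threshold}
\leavevmode
\begin{itemize}
\item[(a)] If $p\ge d^4n$ and $M\ge d^7n^3/\tau^2$, some decoder achieves $\frec\to1$ in probability.
\item[(b)] If $p\le d^{-\varepsilon}n$ or $M\le d^{-\varepsilon}n^3/\tau^2$, every decoder has $\frec\to0$ in probability, even if it knows $W$ and $\tau$.
\end{itemize}
\end{thm}

Although early stopping does not hide the data, it makes them cheap to hide.

\begin{proposition}\label{prop:noise}
Add independent Gaussian noise of standard deviation $d^\varepsilon\tau/n$ to each trained weight. The scores change by $O(d^{-4}\eta^2)$ in mean square under $\gamma$. Every decoder then has $\frec\to0$ in probability, even if it is given $W$ and the perturbed weights.
\end{proposition}

All proofs are in the Supplementary Material (SM).

\section{Correlations generated by a Random Features Network}\label{sec:corr}

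\paragraph*{Notations.}
For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm. Given $k$, split the $d$ coordinates into blocks $I_1,\dots,I_k$, with $|I_j|=\lfloor d/\log d\rfloor$ for $j\ge2$. The block $I_1$ holds a fraction $1-o(1)$ of the coordinates, so it is enough to recover the vectors $x^\nu_{I_1}$ and pad them with zeros. For $B\subset[k]$ put
\[
x^B=\bigotimes_{j\in B}x_{I_j},\qquad d_B=\prod_{j\in B}|I_j|=d^{|B|-o(1)} .
\]
Tensor factors are always arranged in the order of the blocks. For $Z\in\bigotimes_j\R^{I_j}$, let $\|Z\|_B$ be the operator norm of its flattening with the blocks in $B$ as row indices. The $k$-point correlations of the generated samples and of the training set are
\[
\hat T=\frac1M\sum_{i=1}^M(\tilde x^i)^{[k]},\qquad
S=\sum_{\nu=1}^n z^\nu,\qquad z^\nu=\bigotimes_{j=1}^kz_j^\nu,\quad z^\nu_j=\frac{x^\nu_{I_j}}{\sqrt{|I_j|}}.
\]

\paragraph*{Choice of the order.}
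We use two values of $k$, both at least $9$ and bounded in terms of $C_0$.
\begin{itemize}
\item The \emph{statistical order} is the least $k$ with $d^k\ge nd^2$ and $\sigma_{k-1}\ne0$. It satisfies $d^k\le nd^4$.
\item Let $m$ be the least integer with $d^m\ge nd^{1/4}$. The \emph{efficient order} is the least $k\in\{2m+1,2m+2\}$ with $\sigma_{k-1}\neq0$. It satisfies $n^2\le d^k\le n^2d^{9/2}$.
\end{itemize}

\paragraph*{Test tensors.}
Let $h=d^{1/10}$. For the statistical order, $\cC$ is the set of tensors satisfying (C1). For the efficient order, it is the set of tensors satisfying (C1)--(C3).
\begin{itemize}
\item[(C1)] $\|Z\|^2\le(1+1/h)n$, and $\|Z\|_B\le h\bigl(1+\sqrt{n/d^{k-|B|}}\bigr)$ whenever $|B|\ge k/2$.
\item[(C2)] Take any partition of $[k]$ into nonempty sets $B_1,B_2,B_3$ of sizes at most $k/2$. Let $Z_{(1)}$ be the flattening with rows $B_1$. There is a symmetric matrix $K\succeq Z_{(1)}^TZ_{(1)}$ with $\|K^{\mathrm{pt}}\|_\op\le h^2$. Here $\mathrm{pt}$ is the partial transpose, the linear map $K_2\otimes K_3\mapsto K_2\otimes K_3^T$.
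\item[(C3)] $\|Z\|_B\le1+1/h$ for $B=\{1,\dots,m\}$ and for $B=\{m+1,\dots,2m\}$.
\end{itemize}
By Schur complements, these are all linear matrix inequalities. Quadratic forms on product vectors are invariant under $\mathrm{pt}$, so (C2) implies
\begin{equation}\label{eq:inj}
|\langle Z,V_1\otimes V_2\otimes V_3\rangle|\le h\,\|V_1\|\|V_2\|\|V_3\|\quad\text{for all tensors $V_i$ on the blocks $B_i$.}
\end{equation}

\begin{thm}[Generated correlations reproduce training correlations]\label{thm:corr}
Let $k$ be either order, $p\ge d^k$ and $M\ge d^{2k-1}n/\tau^2$. Define
\[
\kappa=\frac{\tau\,\sigma_{k-1}^2}{d^{k-1}}\cdot\frac{\sqrt{d_{[k]}}}{n}\cdot 2k\int_0^{t_J}e^{-k(t+\bar t)}\dd t .
\]
There is $c>0$ such that whp $S\in\cC$ and
\begin{equation}\label{eq:main}
\sup_{Z\in\cC}\bigl|\langle\hat T-\kappa S,Z\rangle\bigr|\le d^{-c}\kappa n .
\end{equation}
Moreover, whp every $Z\in\cC$ with $\langle\hat T,Z\rangle\ge\langle\hat T,S\rangle-\kappa$ satisfies $\|Z-S\|^2\le d^{-c}n$.
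\end{thm}

\paragraph*{Origin of the threshold.}
The theorem has a simple informal reading. Modes of degree $k-1$ have kernel eigenvalue about $\sigma_{k-1}^2d^{1-k}$, far below $1/\tau$. Gradient flow does not set them to zero. It multiplies them all by nearly the same small factor $\tau\sigma_{k-1}^2d^{1-k}$, which destroys no information. These modes are numerous enough to determine the training set once $d^k\approx n$. Each entry of $\kappa S$ is then of size $(\tau/n)\,n^{-1/2}$, up to fixed powers of $d$, and resolving it takes $n^3/\tau^2$ samples.

The difficulty is that the sampler is nonlinear. It multiplies lower-order fluctuations of the score together, and late in the window our bounds on these products far exceed the signal in Euclidean norm. However, the products factorize across groups of blocks. The set $\cC$ is designed to contain $S$ while having small inner products with all such terms.

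\section{Conclusions}

In a solvable model, a DM stopped inside its generalization window can be close to the data distribution in total variation, never output a copy, and still disclose almost its whole training set through its samples. The ratio $\tau_{\mathrm{mem}}/\tau$ acquires an operational meaning: up to fixed powers of $d$, its square is the number of generated samples needed per training point. An audit that inspects outputs one at a time cannot certify that the data are hidden.

\paragraph*{Limitations and future works.}
\begin{itemize}
\item Assumption (ii) forces $n\ge d^{7+\varepsilon}$, so the proportional regime $n\asymp d$ of \cite{bonnaire} is not covered. The powers of $d$ are not optimized, and the sample sizes are too large for a practical attack.
\item We treat isotropic Gaussian data, frozen features, exact gradient flow from zero, and the stochastic sampler. Structured data and feature learning remain open. Proposition~\ref{prop:noise} suggests that secret randomness in the initialization or in the gradients can change the answer.
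\item We do not know whether the gap between $n^3/\tau^2$ and $n^5/\tau^2$ is a true computational barrier.
\end{itemize}

\newpage
\appendix
\begin{center}{\Large Supplementary Material (SM)}\end{center}

Sects.~\ref{sm:features}--\ref{sm:sampler} analyze the features, the training and the sampler. Sects.~\ref{sm:S} and~\ref{sm:corr} prove Theorem~\ref{thm:corr}. Sects.~\ref{sm:poly} and~\ref{sm:threshold} give the decoders and the lower bounds.

\section{Proofs of the analytical results}

\subsection{Notations and standard tools}

Constants $C,c>0$ may change from line to line. They depend only on $\sigma$, $\varepsilon$, $C_0$, the noise levels, and the orders of the moments and derivatives involved. A quantity is \emph{negligible} if it is $O(d^{-L})$ for every $L$.

We write $V\prec v$ if $(\E\|V\|^q)^{1/q}\le d^{o(1)}v$ for every fixed $q$. This relation is stable under products, and it makes $\Pr(\|V\|>d^cv)$ negligible for each $c>0$. Our bounds $v$ are at least $d^{-O(1)}$ and our variables have polynomially bounded moments, so events of negligible probability can be ignored when proving $V\prec v$.

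We write $\|f\|_q$ for the $L^q(\gamma)$ norm of $\|f(x)\|$. The tensor $\nabla_Bf$ collects the mixed derivatives of $f$ with one derivative in each block $I_j$, $j\in B$.

\paragraph*{Gaussian inequalities.}
For a smooth vector-valued $f$, a smooth vector field $u$ and $q\ge2$, with constants independent of all dimensions,
\begin{gather}
\|\E_\gamma\nabla^jf\|\le C\|f\|_2,\qquad \|f\|_q\le\|\E_\gamma f\|+C\|\nabla f\|_q,\label{eq:poincare}\\
\|\nabla^j(x\cdot u-\dv u)\|_q\le C\sum_{i=0}^{j+1}\|\nabla^iu\|_q .\label{eq:meyer}
\end{gather}
These are Bessel's inequality for Hermite polynomials, the $L^q$ Poincar\'e inequality and Meyer's inequality \cite[Sect.~1.5]{nualart}.

\paragraph*{Matrix Rosenthal inequality.}
Let $H_1,\dots,H_N$ be independent centered matrices, with $N$ and the dimensions at most $d^{O(1)}$. Let $v^2$ be the larger of $\|\sum\E H_iH_i^T\|_\op$ and $\|\sum\E H_i^TH_i\|_\op$. By \cite[Thm.~A.1]{cgt}, symmetrization and Hermitian dilation, for fixed $q\ge2$,
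\begin{equation}\label{eq:R}
\Bigl(\E\bigl\|\textstyle\sum_iH_i\bigr\|_\op^q\Bigr)^{1/q}\le C\log d\,\Bigl[v+\bigl(\E\max_i\|H_i\|_\op^q\bigr)^{1/q}\Bigr].
\end{equation}
We use two special cases.
\begin{itemize}
\item[(R1)] If the $H_i$ are iid and positive semidefinite, with $\|H_i\|_\op\prec b$ and $\|\E H_i\|_\op\le a$, then $\|\sum(H_i-\E H_i)\|_\op\prec\sqrt{Nab}+b$. In particular $\|\sum H_i\|_\op\prec Na+b$.
\item[(R2)] Let $a_i\in\R^D$ and $b_i\in\R^{D'}$ be all independent and centered, with covariances $I/D$ and $I/D'$ and norms $\prec1$. For deterministic $|\theta_i|\le1$, $\|\sum\theta_ia_ib_i^T\|_\op\prec1+\sqrt{N/\min(D,D')}$.
\end{itemize}

\subsection{The random features}\label{sm:features}

Let $\Psi_B$ be the $(d+p)\times d_B$ matrix whose first $d$ rows vanish and whose other rows are the $w_i^B/\sqrt p$.

\begin{lemma}\label{lem:features}
Whp over $W$, the following hold.
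\begin{itemize}
\item[(a)] For every matrix $H$ and all fixed $j\ge0$ and $q\ge2$, $\|\nabla^j(H\varphi)\|_q\le C\|H\varphi\|_2$.
\item[(b)] If $p\ge d^k$, then $\|\Psi_B\|_\op\le d^{-|B|/2+o(1)}$ for all nonempty $B\subset[k]$.
\item[(c)] If $p\ge d^k$ and $|B|=k-1$, then $\|\Psi_B^T\varphi-F_B\|_2\le d^{-k/2+o(1)}$, where $F_B(x)=\sigma_{k-1}d^{1-k}x^B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Whp $|w_i\cdot w_l|\le d^{-1/3}$ for all $i\ne l$. Choose $\ell>\max(j,3C_0,1)$ with $\sigma_\ell\ne0$. The Gram matrix of the $w_i^{\otimes\ell}$ then has its spectrum in $[\frac12,\frac32]$. Let $f=H\varphi$, and let $H_i$ be the column of $H$ attached to $w_i$. Since
\[
\nabla^\ell f(x)=p^{-1/2}\sum_i\sigma^{(\ell)}(w_i\cdot x)\,H_i\otimes w_i^{\otimes\ell},
\]
we have $\sup_x\|\nabla^\ell f(x)\|^2\le3\|\sigma^{(\ell)}\|_\infty^2\sigma_\ell^{-2}\|\E_\gamma\nabla^\ell f\|^2\le C\|f\|_2^2$. Now descend from order $\ell$ to order $j$ with \eqref{eq:poincare}.

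(b) The entries of $w^B$ are uncorrelated, with second moment at most $d^{-|B|}$, and $\|w^B\|\le1$. By (R1), $\|\Psi_B\|_\op^2\prec d^{-|B|}+1/p$.

(c) By the divergence theorem, the average of $w_if(w)$ over the unit sphere of $\R^d$ is $1/d$ times the average of $\partial_if$ over the ball; here $w_i$ denotes a coordinate. The uniform law on the ball is the projection of that on the sphere of $\R^{d+2}$. Iterating over $a=k-1$ distinct coordinates gives
\[
\E_w[\sigma(w\cdot x)w^B]=\frac{\E\,\sigma^{(a)}(\|x\|w'_1)}{d(d+2)\cdots(d+2a-2)}\,x^B,
\]
where $w'_1$ is a coordinate of a uniform unit vector in $\R^{d+2a}$. Multiplying $w_1'$ by an independent $\chi_{d+2a}$ variable gives a standard Gaussian. As $\sigma^{(a)}$ is Lipschitz, the numerator differs from $\sigma_a$ by at most $C(1+|\|x\|-\sqrt d|)/\sqrt d$. Hence $\|\E_W\Psi_B^T\varphi-F_B\|_2^2\le Cd^{-k}$. Finally, $\Psi_B^T\varphi$ is an average of $p$ iid functions of bounded $L^2$ norm, so its variance is at most $C/p$. Markov's inequality concludes.
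\end{proof}

From now on $W$ is fixed and satisfies Lemma~\ref{lem:features}.

\subsection{The learning dynamics}

Let $A_*=(-\sqrt d\,I_d,\,0)$, so that $A_*\varphi(x)=-x$ is the population score. At a given noise level $t$, put
\[
\Theta=A(\tau)-A_*,\qquad u(x)=\Theta\varphi(x)=s_{A(\tau)}(x)+x .
\]
Define $\lambda=\eta^2d^{-k/2}$. Then $\kappa=d^{o(1)}\lambda$ and $\lambda\sqrt n=\sqrt\tau\,\eta\,d^{-(k-1)/2}$.

\begin{lemma}\label{lem:train}
\leavevmode
\begin{itemize}
\item[(a)] For any width $p$, $\|u\|_2\prec\eta$ and $\Theta\prec\sqrt\tau\,\eta$.
\item[(b)] Let $k$ be either order, $p\ge d^k$ and $B=[k]\setminus\{j\}$. The rows $I_j$ of $\Theta\Psi_B$ satisfy
\[
\E\Bigl\|(\Theta\Psi_B)_{I_j}-\frac{\tau\sigma_{k-1}e^{-kt}}{n\,d^{k-1}}\sum_\nu(x^\nu)^{[k]}\Bigr\|\le d^{-c}\lambda\sqrt n .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Closed form.} Let $\zeta^\nu=y^\nu-\xi/\sqrt{\Delta_t}$, and define
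\[
U=\frac1n\sum_\nu\E_\xi\,\varphi(y^\nu)\varphi(y^\nu)^T,\qquad \tilde U=\E U,\qquad G[F]=\frac1n\sum_\nu\E_\xi\,\zeta^\nu F(y^\nu)^T .
\]
With $G=G[\varphi]$, the flow \eqref{eq:flow} reads $\dot\Theta=-\Theta U+G$. Therefore
\[
\Theta=G\,g_\tau(U)-A_*e^{-\tau U},\qquad g_\tau(s)=\int_0^\tau e^{-rs}\dd r .
\]
The centered Gaussian vectors $\zeta^\nu$ and $y^\nu$ are uncorrelated, hence independent. So $G[F]$ is an average of iid centered terms. The Marcinkiewicz--Zygmund and Jensen inequalities give, for $q\ge2$,
\begin{equation}\label{eq:G}
(\E\|G[F]\|^q)^{1/q}\le C\sqrt{d/n}\,\|F\|_q .
\end{equation}
Since $\|\varphi\|_q\le C$, we have $G\prec\sqrt{d/n}$ and $\Tr\tilde U\le C$. The same argument, with $A_*\varphi(y)=-y$, gives $A_*(U-\tilde U)\prec\sqrt{d/n}$.

\textbf{Comparison of $U$ and $\tilde U$.} Let $\Lambda=\tilde U+I/\tau$. By (R1) with $a=1$ and $b=\tau$,
\[
\delta:=\|\Lambda^{-1/2}(U-\tilde U)\Lambda^{-1/2}\|_\op\prec\sqrt{\tau/n}.
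\]
We may thus assume $\delta\le\frac12$, so that $\Lambda\preceq2(U+I/\tau)$. For $0<r\le\tau$ this gives
\begin{equation}\label{eq:semi}
\|e^{-rU}\Lambda^{1/2}\|_\op\le Cr^{-1/2},\qquad\|g_r(U)\Lambda^{1/2}\|_\op\le C\sqrt\tau,
\end{equation}
and the same bounds hold for $\tilde U$.

Because $\sigma_1=0$, the matrix $\tilde U$ is block diagonal and $A_*\tilde U=A_*/d$. Duhamel's formula gives
\begin{align*}
A_*e^{-\tau U}&=e^{-\tau/d}A_*-\int_0^\tau e^{-r/d}A_*(U-\tilde U)e^{-(\tau-r)U}\dd r,\\
g_\tau(\tilde U)-g_\tau(U)&=\int_0^\tau g_r(\tilde U)(U-\tilde U)e^{-(\tau-r)U}\dd r .
\end{align*}
As $\tau\ge d^{1+\varepsilon}$, the first identity and \eqref{eq:semi} yield $A_*e^{-\tau U}\prec(d/\tau)\sqrt\tau\,\eta$ and $A_*e^{-\tau U}\Lambda^{1/2}\prec(d/\tau)\eta$. Also $Gg_\tau(U)\prec\sqrt\tau\,\eta$ and $Gg_\tau(U)\Lambda^{1/2}\prec\eta$. Since $\|u\|_2\le\|\Theta\Lambda^{1/2}\|$, part (a) follows. The second identity and \eqref{eq:semi} give $\|g_\tau(\tilde U)-g_\tau(U)\|_\op\le C\delta\tau$. Hence
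\[
\Theta-Gg_\tau(\tilde U)\prec\bigl(d/\tau+\sqrt{\tau/n}\bigr)\sqrt\tau\,\eta .
\]

\textbf{The slow modes.} By the last bound and Lemma~\ref{lem:features}(b), it suffices to prove (b) for $Gg_\tau(\tilde U)\Psi_B$. Let $\mathcal K$ be the operator on $L^2(\gamma)$ with kernel $\varphi(x)\cdot\varphi(y)$, applied coordinatewise to vector-valued functions. Then $Gg_\tau(\tilde U)\Psi_B=G[\tilde F]$ with $\tilde F=g_\tau(\mathcal K)\Psi_B^T\varphi$, and
\[
\tilde F-\tau F_B=g_\tau(\mathcal K)(\Psi_B^T\varphi-F_B)+(g_\tau(\mathcal K)-\tau)F_B .
\]
The first term has $L^2$ norm at most $\tau d^{-k/2+o(1)}$, by Lemma~\ref{lem:features}(c). For the second, $(\tau-g_\tau(s))^2\le\tau^3s$, so $g_\tau(\mathcal K)-\tau$ has Hilbert--Schmidt norm at most $C\tau^{3/2}$. The entries of $x^B$ are orthonormal in $L^2(\gamma)$. The second term therefore has norm at most $C\tau^{3/2}d^{1-k}\le C\tau d^{-k/2}$.

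By \eqref{eq:G}, replacing $G[\tilde F]$ with $\tau G[F_B]$ costs at most $d^{-1/2+o(1)}\lambda\sqrt n$. Finally, the blocks of $\xi$ are independent, so $\E_\xi[\zeta^\nu_{I_j}\otimes(y^\nu)^B]=e^{-kt}(x^\nu)^{[k]}$.
\end{proof}

\subsection{The backward process and proof of Theorem~\ref{thm:gen}}\label{sm:sampler}

Write $u_t=s_t+x=\Theta_t\varphi$. The drift of \eqref{eq:sampler} is $-X+2u$. Let $P$ be the law of the path when $u=0$, which is the stationary Ornstein--Uhlenbeck process. We write $\E_P$ for the expectation over this path with the training set fixed. The relation $\prec$ now refers to the product of $P$ and the law of the training set.

The drift is Lipschitz. By Girsanov's theorem, the path of the sampler has density $e^\Phi$ with respect to $P$, where $\Phi=\sqrt2\int u\cdot\dd\mathsf B'-\int\|u\|^2\dd r$.

\paragraph*{Time reversal.}
Under $P$, the reversed path $Y_t=X_{t_J-t}$ can be written as
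\[
Y_t=e^{-t}x+\sqrt2\int_0^te^{-(t-s)}\dd\mathsf B_s,
\]
where the output $x=Y_0\sim\gamma$ is independent of the Brownian motion $\mathsf B$. Reversing the Riemann sums gives $\int u\cdot\dd X=-\int u\cdot\dd Y-2\int\dv u\,\dd t$. Since $\sqrt2\,\dd\mathsf B'=\dd X+X\dd r$, we obtain $\Phi=\Phi_1-\Phi_2$, with
\[
\Phi_1=2\int_0^{t_J}\bigl(Y_t\cdot u_t(Y_t)-\dv u_t(Y_t)\bigr)\dd t-\sqrt2\int_0^{t_J}u_t(Y_t)\cdot\dd\mathsf B_t,\qquad
\Phi_2=\int_0^{t_J}\|u_t(Y_t)\|^2\dd t .
\]
Lemmas~\ref{lem:features}(a) and~\ref{lem:train}(a) give $\Phi_2\prec\eta^2$.

\paragraph*{The stopped sampler.}
Switch off $u$ as soon as $2\int\|u\|^2\dd r$ reaches $1$. The resulting path density $\rho$ is the exponential martingale of a martingale with bracket at most $1$. Thus $\E_P\rho^q\le e^{q^2/2}$ for $q\ge1$ and every training set. By Cauchy--Schwarz, an event of negligible probability under $P$ also has negligible probability under the stopped sampler, both averaged over the training set.

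This applies to the event that the switch occurs. Off that event, $\rho=e^\Phi$ and the two samplers agree when driven by the same noise. Since $M\le d^{C_0}$, \emph{we may and do assume that all $M$ samples come from the stopped sampler.}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The relative entropy of the stopped sampler with respect to $P$ is at most $\E_P[\rho\,\Phi_2]\prec\eta^2$. Pinsker's and Markov's inequalities give the first claim. Under $P$, the event $\max_\nu\cos(x,x^\nu)>d^{-1/3}$ has negligible probability. The same then holds for the stopped sampler, and a union bound over the $M$ samples gives the second claim.
\end{proof}

\subsection{The correlation tensor of the training set}\label{sm:S}

For the efficient order, write $z^\nu=a_\nu\otimes b_\nu\otimes e_\nu$, grouping the blocks $\{1,\dots,m\}$, the blocks $\{m+1,\dots,2m\}$, and the remaining one or two.

\begin{lemma}\label{lem:S}
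Whp, $S\in\cC$ and $\|S\|^2\ge(1-1/h)n$. For the efficient order, whp there are also orthonormal families $(\tilde a_\nu)$ and $(\tilde b_\nu)$ with $\|a_\nu-\tilde a_\nu\|,\|b_\nu-\tilde b_\nu\|\le1/h$ for all $\nu$, and
\[
\|S-\tilde S\|\le\sqrt n/h,\qquad\text{where}\quad\tilde S=\sum_\nu\tilde a_\nu\otimes\tilde b_\nu\otimes\tilde e_\nu,\quad\tilde e_\nu=e_\nu/\|e_\nu\| .
\]
\end{lemma}

\begin{proof}
For nonempty $B$, the vectors $\bigotimes_{j\in B}z_j^\nu$ are centered with covariance $I/d_B$. Their norms differ from $1$ by $\prec d^{-1/2}$, and their pairwise inner products are $\prec d_B^{-1/2}$.

\textbf{Condition (C1).} The off-diagonal part of $\|S\|^2=\sum_{\mu,\nu}\langle z^\mu,z^\nu\rangle$ is centered, with variance at most $2n^2/d_{[k]}$. This gives both bounds on $\|S\|^2$. The bounds on the flattenings follow from (R2).

\textbf{Decoupling.} For a uniformly random subset $\mathcal I\subset[n]$, we have $\sum_{\mu\ne\nu}=4\,\E_{\mathcal I}\sum_{\mu\in\mathcal I,\nu\notin\mathcal I}$. To bound the moments of an off-diagonal sum, it therefore suffices to fix $\mathcal I$ and apply \eqref{eq:R} conditionally on the points outside $\mathcal I$.

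\textbf{Condition (C2).} Write $z^\nu=\alpha_\nu\otimes\beta_\nu\otimes\chi_\nu$ according to $B_1,B_2,B_3$, with dimensions $D_1,D_2,D_3$. Up to factors $d^{o(1)}$, we have $D_1D_2D_3\ge n^2$, and the product of any two of the $D_i$ is at least $n$. Take $K=S_{(1)}^TS_{(1)}$, so that
\[
K^{\mathrm{pt}}=\sum_{\mu,\nu}\langle\alpha_\mu,\alpha_\nu\rangle(\beta_\mu\otimes\chi_\nu)(\beta_\nu\otimes\chi_\mu)^T .
\]
By (R1), the diagonal sum has operator norm $\prec1+n/(D_2D_3)\prec1$. The decoupled sum is $\sum_{\mu\in\mathcal I}H_\mu$, where
\[
H_\mu=(\beta_\mu\otimes I)\,R_\mu\,(I\otimes\chi_\mu)^T,\qquad R_\mu=\sum_{\nu\notin\mathcal I}\langle\alpha_\mu,\alpha_\nu\rangle\chi_\nu\beta_\nu^T .
\]
Conditioning on the $\alpha$'s, (R2) gives $\|H_\mu\|_\op\prec D_1^{-1/2}\bigl(1+\sqrt{n/\min(D_2,D_3)}\bigr)\prec1$. Let $S'=\sum_{\nu\notin\mathcal I}z^\nu$. Averaging over the point $\mu$ gives
\[
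\|\E_\mu H_\mu H_\mu^T\|_\op=\frac{\|S'\|_{B_3}^2}{D_1D_2}\prec\frac{1+n/D_3}{D_1D_2}\prec\frac1n ,
\]
by (R2) again. The same holds for $H_\mu^TH_\mu$, with $2$ and $3$ exchanged. So \eqref{eq:R} yields $\|K^{\mathrm{pt}}\|_\op\prec1$.

\textbf{Condition (C3).} Consider the matrix $(\langle a_\mu,a_\nu\rangle)_{\mu\in\mathcal I,\nu\notin\mathcal I}$. Its rows are conditionally independent and centered. Their squared norms are $\prec n/d^m$, and by (R1) their covariances have operator norm $\prec d^{-m}$. Applying \eqref{eq:R} with one summand per row bounds its operator norm by $\prec\sqrt{n/d^m}\le d^{-1/8}$. Hence the Gram matrix of $(a_\nu)$ is within $\prec d^{-1/8}$ of the identity in operator norm, and so is that of $(b_\nu)$.

The Gram matrix of $(b_\nu\otimes e_\nu)$ is a Hadamard product. Its operator norm is at most $\max_\nu\|e_\nu\|^2$ times that of the Gram matrix of $(b_\nu)$. The same applies to $(a_\nu\otimes e_\nu)$, and (C3) follows.

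Take for $(\tilde a_\nu)$ and $(\tilde b_\nu)$ the polar factors of the matrices with columns $a_\nu$ and $b_\nu$. They differ from those matrices by $\prec d^{-1/8}$ in operator norm. Replace first $a_\nu$ by $\tilde a_\nu$, and then $b_\nu\otimes e_\nu$ by $\tilde b_\nu\otimes\tilde e_\nu$. Each step changes $S$ by $\prec\sqrt n\,d^{-1/8}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:corr}}\label{sm:corr}

We regard $\Phi_1$ and $\Phi_2$ as functions of the output $x$, with $\mathsf B$ fixed. All derivatives of $u_t$ are bounded, so we may differentiate under the ordinary and the stochastic integrals. Each derivative brings a factor $e^{-t}$.

\begin{lemma}\label{lem:deriv}
Let $p\ge d^k$ and $\eta_a=\eta\min\bigl(1,\sqrt{\tau d^{1-a}}\bigr)$. For $B\subset[k]$ with $|B|=a\ge0$, we have $(\nabla_Bu_t)(Y_t)\prec\eta_a$ and $\nabla_B\Phi_1\prec\eta_a$.
\end{lemma}

\begin{proof}
By the Minkowski and Burkholder--Davis--Gundy inequalities, it suffices to bound $\nabla_Bu$ and $\nabla_B(y\cdot u-\dv u)$ at a point $y\sim\gamma$. Both are $\prec\eta$, by Lemma~\ref{lem:features}(a), Lemma~\ref{lem:train}(a) and \eqref{eq:meyer}. This settles $a\le2$, because $\tau\ge d$.

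For $|B|\ge2$ the linear branch drops out. With $\Theta_i$ the column of $\Theta$ attached to $w_i$,
\[
\nabla_Bu=\frac1{\sqrt p}\sum_i\sigma^{(|B|)}(w_i\cdot y)\,\Theta_i\otimes w_i^B,\qquad
\nabla_B\dv u=\frac1{\sqrt p}\sum_i\sigma^{(|B|+1)}(w_i\cdot y)\,(\Theta_i\cdot w_i)\,w_i^B .
\]
Both have norm at most $C\|\Theta\|\,\|\Psi_B\|_\op\prec\sqrt\tau\,\eta\,d^{-|B|/2}$. For $a\ge3$ it follows that
\[
\nabla_B(y\cdot u)=y\cdot\nabla_Bu+\sum_{j\in B}\nabla_{B\setminus\{j\}}u_{I_j}\prec\sqrt\tau\,\eta\,d^{(1-a)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Every $Z\in\cC$ has $\|Z\|\le\sqrt{2n}$. So errors of expected Euclidean norm at most $d^{-c}\lambda\sqrt n$ are admissible in \eqref{eq:main}.

\textbf{Sampling error.} Let $T=\E_P[\rho\,x^{[k]}]$. Then $\E\|\hat T-T\|^2\le Cd^k/M\le C\lambda^2n/d$, which is admissible.

\textbf{Expansion.} We have $\Phi\prec\eta$, and $\rho=e^\Phi$ off an event of negligible probability. Hence $\rho-\sum_{l\le L}\Phi^l/l!\prec\eta^{L+1}$ for each fixed $L$. Choose a constant $L$ with $d^{k/2}\eta^{L+1}\le\lambda$. Each entry of $x^{[k]}$ is a product of distinct coordinates. Gaussian integration by parts in $x$ therefore gives, up to an admissible error,
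\begin{equation}\label{eq:expand}
T=\sum_{l=1}^L\frac1{l!}\,\E_P\,\nabla_{[k]}(\Phi_1-\Phi_2)^l .
\end{equation}

\textbf{The linear term.} The stochastic integral in $\Phi_1$ has mean zero given $x$. Integration by parts gives
\[
\E_\gamma\nabla_{[k]}(y\cdot u-\dv u)=\sum_j\E_\gamma\bigl[u_{I_j}\otimes y^{[k]\setminus\{j\}}\bigr]
=\sum_j\E_\gamma\nabla_{[k]\setminus\{j\}}u_{I_j}=\sigma_{k-1}\sum_j(\Theta\Psi_{[k]\setminus\{j\}})_{I_j}.
\]
Multiply by $2e^{-kt}$, integrate over $t$, and apply Lemma~\ref{lem:train}(b) at level $\bar t$. This shows that $\E_P\nabla_{[k]}\Phi_1=\kappa S$, up to an admissible error.

\textbf{The nonlinear terms.} Expand all other terms of \eqref{eq:expand} by Leibniz's rule. In doing so, treat $\Phi_2=\int\sum_iu_{t,i}(Y_t)^2\dd t$ as a product of \emph{two} factors. We obtain a bounded number of terms. Each is attached to a partition $(B_1,\dots,B_r)$ of $[k]$ into $r\ge2$ possibly empty parts. It is a sum over coordinates $i$, and an integral over times and over $P$, of products $V_1\otimes\dots\otimes V_r$ with $V_s$ a tensor on the blocks $B_s$.

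By Lemma~\ref{lem:deriv} and Cauchy--Schwarz in the coordinates $i$, the same sum and integral of $\prod_s\|V_s\|$ is $\prec\prod_s\eta_{|B_s|}$. Let $\Gamma$ be the supremum of $|\langle Z,V_1\otimes\dots\otimes V_r\rangle|$ over $Z\in\cC$ and unit tensors $V_s$. It remains to show that
\[
\mathcal E:=\frac{\Gamma\prod_s\eta_{|B_s|}}{\lambda n}\le d^{-c},\qquad\text{where }\lambda n=\eta^2n\,d^{-k/2}\text{ and }\eta\le d^{-5/2}.
\]
There are three cases.
\begin{itemize}
\item \emph{Some part has size $b\ge k/2$.} By (C1), $\Gamma\le h(1+\sqrt{n/d^{k-b}})$. Since $r\ge2$ and $\tau d=\eta^2n$, we have $\prod_s\eta_{|B_s|}\le\eta^3\sqrt n\,d^{-b/2}$. Hence $\mathcal E\le h\eta\,(d^{k/4}/\sqrt n+1)\le2h\eta\,d^{9/8}$.
\item \emph{All parts are smaller than $k/2$, statistical order.} Then $r\ge3$ and $\Gamma\le\sqrt{2n}$. Hence $\mathcal E\le\sqrt2\,\eta\,d^{k/2}/\sqrt n\le\sqrt2\,\eta\,d^2$.
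\item \emph{All parts are smaller than $k/2$, efficient order.} At least three parts are nonempty. While there are four or more, merge the two smallest. This ends with three groups of size at most $k/2$, so $\Gamma\le h$ by \eqref{eq:inj}. Hence $\mathcal E\le h\eta\,d^{k/2}/n\le h\eta\,d^{9/4}$.
\end{itemize}
In each case $\mathcal E=O(d^{-3/20})$. Markov's inequality now gives \eqref{eq:main}, and Lemma~\ref{lem:S} gives $S\in\cC$.

\textbf{Near-maximizers.} Let $Z\in\cC$ satisfy $\langle\hat T,Z\rangle\ge\langle\hat T,S\rangle-\kappa$. Applying \eqref{eq:main} to $Z$ and to $S$ gives $\langle S,S-Z\rangle\le2d^{-c}n+1$. Therefore
\[
\|Z-S\|^2=\|Z\|^2-\|S\|^2+2\langle S,S-Z\rangle\le2n/h+4d^{-c}n+2 .
\]
Decreasing $c$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{sm:poly}

Use the efficient order. The hypotheses of Theorem~\ref{thm:corr} hold because $d^k\le n^2d^{9/2}$. View a tensor $Z$ as a family of matrices $Z_i$, with rows indexed by the blocks $\{1,\dots,m\}$, columns by $\{m+1,\dots,2m\}$, and $i$ by the remaining blocks. Let $q$ be the least odd integer above $(\log d)^2$. For a word $\omega=(i_1,\dots,i_q)$, put
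\[
Z_\omega=Z_{i_1}Z_{i_2}^TZ_{i_3}\cdots Z_{i_q}.
\]

\paragraph*{The decoder.}
\begin{enumerate}
\item Maximize $\langle\hat T,Z\rangle$ over $Z\in\cC$, to additive accuracy $d^{-k}/n\le\kappa$.
\item Draw $n\lceil\log d\rceil$ independent words, with probabilities proportional to $\|Z_\omega\|^2$.
\item For each word, compute the top left singular vector of the flattening of $Z_\omega$ with rows $I_1$.
\item Scan these vectors, keeping one only if its cosine with each vector already kept is below $1-1/\log d$. Trim or pad the list to $n$ vectors.
\end{enumerate}
Step 1 is a semidefinite program of polynomial size. In step 2, the letters can be drawn one at a time. Indeed, the total weight of the words with a given prefix is $\Tr(HRH^T)$, where $H$ is the product along the prefix and $R$ is the sum of $H'H'^T$ over all suffix products $H'$. The matrix $R$ depends only on the length of the prefix, and is computed by backward recursion. So the decoder runs in polynomial time. The estimates below tolerate inverse-polynomial rounding errors.

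\paragraph*{Long products are nearly of rank one.}
By Theorem~\ref{thm:corr} and Lemma~\ref{lem:S}, whp $\|Z-\tilde S\|\le d^{-c}\sqrt n$. By (C3), $\sum_i\|HZ_i\|^2\le(1+1/h)^2\|H\|^2$ for every matrix $H$. The same holds with $Z_i^T$, for multiplication on the left, and for $\tilde S$. Replacing one factor at a time gives
\[
\Bigl(\sum_\omega\|Z_\omega-\tilde S_\omega\|^2\Bigr)^{1/2}\le q\,(1+1/h)^q\,\|Z-\tilde S\| .
\]
By orthonormality, $\tilde S_\omega=\sum_\nu c_\nu(\omega)\,\tilde a_\nu\tilde b_\nu^T$, where $c_\nu(\omega)=\prod_l(\tilde e_\nu)_{i_l}$ and $\sum_\omega c_\nu(\omega)^2=1$. Let $\nu(\omega)$ maximize $|c_\nu(\omega)|$, and let $S^\circ_\omega$ be the corresponding single term. Whp, $\sum_i|(\tilde e_\mu)_i(\tilde e_\nu)_i|\le2/\pi+o(1)\le0.7$ for all $\mu\ne\nu$. Consequently
\[
\sum_\omega\|\tilde S_\omega-S_\omega^\circ\|^2=\sum_\omega\sum_{\nu\ne\nu(\omega)}c_\nu(\omega)^2\le\sum_{\mu\ne\nu}\sum_\omega|c_\mu(\omega)c_\nu(\omega)|\le n^2\,0.7^q,
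\]
which is negligible. Thus, for some $\theta=d^{-c}$ and uniformly in $\nu$,
\begin{equation}\label{eq:words}
\sum_\omega\|Z_\omega-S^\circ_\omega\|^2\le\theta^2n,\qquad\sum_{\omega:\,\nu(\omega)=\nu}\|S_\omega^\circ\|^2=1-o(1).
\end{equation}
In particular, the total weight $\sum_\omega\|Z_\omega\|^2$ is $(1+o(1))n$.

\paragraph*{Almost every training point is found.}
Call $\omega$ \emph{good} if $\|Z_\omega-S_\omega^\circ\|<\sqrt\theta\,\|Z_\omega\|$. By \eqref{eq:words}, the other words have total weight at most $\theta n$, so whp only $o(n)$ of the draws are not good. For a good word with $\nu(\omega)=\nu$, the tensor $Z_\omega/\|Z_\omega\|$ is within $d^{-c}$ of $\pm a_\nu\otimes b_\nu$. The flattening of the latter has rank one, with left vector $x^\nu_{I_1}$. So step 3 returns a vector whose cosine with $x^\nu_{I_1}$ is at least $1-d^{-c}$.

Moreover, $\sum_\omega\|\mathbf 1_{\mathrm{good}}(\omega)Z_\omega-S_\omega^\circ\|^2\le4\theta n$. Group this sum according to $\nu(\omega)$ and use \eqref{eq:words}. For all but $O(\theta n)$ indices $\nu$, the good words with $\nu(\omega)=\nu$ then have total weight at least $\frac12$. A single draw hits them with probability at least $1/(3n)$. Hence whp all but $o(n)$ indices are hit by a good word.

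Step 4 keeps at most one good vector per index, so at most $n+o(n)$ vectors in all. Each index that was hit has a kept vector at cosine $1-o(1)$. The training points are whp nearly orthogonal, so a vector is this close to at most one of them, and trimming loses only $o(n)$ indices. Therefore $\frec\to1$.\qed

\subsection{Proofs of Theorem~\ref{thm:threshold} and Proposition~\ref{prop:noise}}\label{sm:threshold}

\begin{lemma}\label{lem:spike}
For the statistical order, whp, uniformly over unit vectors $v_j\in\R^{I_j}$,
\[
|\langle S,v_1\otimes\dots\otimes v_k\rangle|\le\max_\nu\cos(x^\nu_{I_1},v_1)+o(1).
\]
\end{lemma}

\begin{proof}
Let $v=\bigotimes_jv_j$, and let $\psi$ clip a real number to $[-d^{-5/4},d^{-5/4}]$. For fixed $v$, the variables $\psi(\langle z^\nu,v\rangle)$ are independent and symmetric, with total variance at most $n/d_{[k]}\le d^{-2+o(1)}$. By Bernstein's inequality, their sum exceeds $d^{-1/8}$ in absolute value with probability at most $2e^{-cd^{9/8}}$. The product of the spheres has a net of mesh $1/(nd)$ and size $e^{O(d\log d)}$. So whp the clipped sum is $o(1)$ uniformly in $v$.

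Whp, $\|z_j^\nu\|=1+o(1)$ and $|\langle z^\mu_j,z^\nu_j\rangle|\le d^{-0.45}$ for all $j$ and $\mu\ne\nu$. By Gershgorin's theorem, every set $\mathcal I$ of at most $d^{0.4}$ indices then satisfies
\begin{equation}\label{eq:gersh}
\sum_{\nu\in\mathcal I}\langle z_j^\nu,v_j\rangle^2\le1+o(1).
\end{equation}
Since $k\ge9$, an index affected by clipping has $|\langle z_j^\nu,v_j\rangle|\ge d^{-1/7}$ for some $j$. By \eqref{eq:gersh}, there are at most $2kd^{2/7}\le d^{0.4}$ such indices. Apply Cauchy--Schwarz and \eqref{eq:gersh} to the blocks $2$ and $3$. The sum of $|\langle z^\nu,v\rangle|$ over these indices is then at most $(1+o(1))\max_\nu|\langle z_1^\nu,v_1\rangle|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Use the statistical order. Theorem~\ref{thm:corr} applies because $d^k\le nd^4$. Call a candidate data set $(x'^l)_{l\le n}$ \emph{feasible} if its tensor $S'=\sum_lz'^l$ lies in $\cC$, all its normalized blocks have norm within $d^{-1/3}$ of $1$, and its first blocks have pairwise cosines at most $\frac12$. The training set is feasible whp. The decoder returns the first blocks of a feasible candidate that maximizes $\langle\hat T,S'\rangle$.

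By Theorem~\ref{thm:corr}, $\sum_l\langle S,z'^l\rangle=\langle S,S'\rangle\ge(1-o(1))n$. By Lemma~\ref{lem:spike}, all but $o(n)$ of the vectors $x'^l_{I_1}$ have cosine $1-o(1)$ with some $x^\nu_{I_1}$. These vectors are pairwise separated, so the corresponding indices $\nu$ are distinct. Hence $\frec\to1$.
\end{proof}

Below, mutual informations are computed with $W$ fixed.

\begin{lemma}\label{lem:fano}
If an observation $O$ has mutual information $o(nd)$ with the training set, then every decoder based on $O$ has $\E\frec\to0$.
\end{lemma}

\begin{proof}
Fix $r>0$. If $x^\nu$ were independent of $O$, the event $\max_l\cos(x^\nu,v^l)\ge r$ would have probability at most $2ne^{-dr^2/2}$. By data processing, its true probability is at most
\[
\frac{I(x^\nu;O)+\log2}{dr^2/2-\log(2n)}.
\]
The training points are independent, so $\sum_\nu I(x^\nu;O)\le I(x^1,\dots,x^n;O)=o(nd)$. Thus $\E\frec\le r+o(1)$.
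\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Let $N=\lfloor n/(\log d)^2\rfloor$, and let $\Pi$ project onto the top $\min(N,d+p)$ eigenvectors of $\tilde U$. Put $\lambda_*=\|\tilde U(I-\Pi)\|_\op$. Then $\lambda_*\le\Tr\tilde U/N\le C/N$, and $\lambda_*=0$ if $p\le d^{-\varepsilon}n$.

Let $L$ be a large constant. At each noise level, round the coefficients of $\Theta\Pi$ in this eigenbasis to the grid $d^{-L}\mathbb Z$, and call the result $\Theta'$. Set $\Theta'=0$ on the negligible event $\|\Theta\|>d^L$. The $J$ matrices $\Theta'$ have joint entropy $O(dN\log d)=o(nd)$. By Lemmas~\ref{lem:features}(a) and~\ref{lem:train}(a), the function $u'=\Theta'\varphi$ satisfies, for every fixed $q$,
\[
\|u-u'\|_q^2\prec\tau\eta^2\lambda_*+d^{-C_0}.
\]
Compare the stopped sampler with the sampler driven by $u'$. By Girsanov's theorem, their relative entropy is $\E_P\bigl[\rho\int\|\mathbf 1_{\mathrm{on}}u-u'\|^2\dd r\bigr]$, where $\mathbf 1_{\mathrm{on}}$ indicates that the switch has not yet occurred. The switch has negligible probability, so by Cauchy--Schwarz this is also $\prec\tau\eta^2\lambda_*+d^{-C_0}$.

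The second sampler depends on the training set only through the matrices $\Theta'$. The conditional mutual information between the training set and the samples, given these matrices, is therefore at most $M$ times the expected relative entropy. Adding their entropy,
\[
I(x^1,\dots,x^n;\tilde x^1,\dots,\tilde x^M)\le o(nd)+d^{o(1)}\,\frac{M\tau^2d}{n}\,\lambda_* .
\]
The last term vanishes if $p\le d^{-\varepsilon}n$. It is at most $d^{-\varepsilon+o(1)}nd$ if $M\le d^{-\varepsilon}n^3/\tau^2$. Lemma~\ref{lem:fano} concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Let $s=d^\varepsilon\tau/n$. The mean square change of each score is $s^2d\Tr\tilde U\le Cd^{2\varepsilon}\eta^2\tau/n\le Cd^{-4}\eta^2$. Compare the law of the perturbed weights with the Gaussian law of the same variance centered at $A_*$. This bounds their mutual information with the training set by $\sum_j\E\|\Theta_{t_j}\|^2/(2s^2)$, which is at most $d^{-2\varepsilon+o(1)}nd$ by Lemma~\ref{lem:train}(a). Lemma~\ref{lem:fano} concludes.
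\end{proof}

\end{document}
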